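\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,xspace}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\method}{\textsc{Brace}\xspace}
\newcommand{\tessal}{\textsc{Tessal}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\vecop}{\mathrm{vec}}

\title{BRACE: Tight Memory Bounds for Continual Learning\\ of Deep Decoupled-Gate Networks}
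\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analytic continual learning reproduces joint training from a summary of past data. For a depth-$L$ multilinear head on $d$-dimensional features, the exact summary has about $d^{2L}$ entries. We determine how much of this cost can be removed, for decoupled-gate MLPs of fixed depth $L\ge3$ and width $\Theta(d)$ under squared loss. Suppose that a one-pass learner must return, on every stream, a head whose loss is within a factor $1+\varepsilon$ of joint training, up to an inverse-polynomial additive term. For all $\varepsilon$ below a constant, the necessary and sufficient number of bits is
\[
\Tt\Big(\min\big\{\,d^{L+1}/\varepsilon^{2},\;\; d^{L+3/2}/\varepsilon,\;\; d^{2L}\,\big\}\Big).
\]
The lower bound holds for Gaussian gate matrices, with hard gates or with smooth gates of total width at most $d/2$. It uses class-incremental streams with three imbalanced classes. Sampled replay attains the first term and exact moments attain the last. For the middle term we introduce \method, which keeps a replay buffer and sketches the error of that buffer in the buffer's own coordinates, so that the sampling and sketching errors multiply. If the learner may average two heads, the same formula holds with $\sqrt\varepsilon$ in place of $\varepsilon$, and larger ensembles do no better. The bounds concern stored state and do not address training time.
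\end{abstract}

\section{Introduction}
\label{sec:intro}

In class-incremental learning (CIL), classes arrive in groups and only a limited state survives from one group to the next. \emph{Analytic} learners fit a linear head on frozen features and keep its second-order moments~\cite{acil,ranpac}. These moments determine the squared loss, so the learner ends with the head that joint training on all the data would have produced. This property is called absolute memorization.

Whitaker et al.~\cite{tessal} ask whether deep heads can have it too. They observe that a network whose gates depend only on the input is linear in a tensor of features. Exact moments therefore exist at every depth $L$, but they have about $d^{2L}$ entries. Their method \tessal compresses the moments with a Chain TensorSketch into a state whose size does not depend on $L$. Its variance bound concerns one fixed network at a time and scales with the norms of two exponentially large tensors. That leaves the central question open: \emph{how much memory does a deep head need in order to come within a given factor of joint training?}

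Existing tools give two upper bounds. Exact moments cost $\Ot(d^{2L})$ bits. Online leverage-score sampling~\cite{cmp} gives a factor $1+\varepsilon$ with $\Ot(d^L/\varepsilon^2)$ stored examples, hence $\Ot(d^{L+1}/\varepsilon^2)$ bits. The head itself has only $O(d^2)$ weights, so one might hope for far less.

We answer the question, up to logarithmic factors, for the decoupled-gate MLP (DG-MLP) of~\cite{tessal} with fixed depth $L\ge3$ and width $\Theta(d)$. The exponent of $d$ must grow with $L$ even at constant accuracy, and the exact moments are optimal once $\varepsilon\le d^{-(L-3/2)}$. For $\varepsilon$ between $d^{-(L-3/2)}$ and $d^{-1/2}$, both known methods can be beaten. At $\varepsilon=d^{-(L-1)/2}$, for example, each costs $d^{2L}$, while the optimum is $d^{3L/2+1}$.

The optimum is attained by \textbf{\method} (\textbf{B}uffer and \textbf{R}esidual sketch for \textbf{A}nalytic \textbf{C}ontinual l\textbf{E}arning). Its buffer serves both as a first estimate of the loss and as a coordinate system for sketching the remaining error. The second role makes relative error possible in one pass, although the geometry of the final data is unknown while the sketch is being built.

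We make four contributions. All lower bounds are worst-case and use the Gaussian gates of Assumption~\ref{ass:gates}.
\begin{itemize}[leftmargin=1.2em,itemsep=1pt]
\item \textbf{Tight Memory--Accuracy Law:} For $L\ge3$ and small $\varepsilon$, one head costs $\Tt(\min\{d^{L+1}/\varepsilon^2,\,d^{L+3/2}/\varepsilon,\,d^{2L}\})$ bits. The lower bound covers every randomized learner and every form of state (Theorem~\ref{thm:law}a).
\item \textbf{Buffer-Coordinate Sketching:} A one-pass memory multiplies the errors of sampling and sketching, with a relative-error guarantee on any fixed finite set of models (Theorem~\ref{thm:memory}).
\item \textbf{Two Heads Are Cheaper Than One:} Averaging two heads replaces $\varepsilon$ by $\sqrt\varepsilon$. This is optimal among all predictors that are linear in the feature tensor (Theorem~\ref{thm:law}b).
\item \textbf{Limits of the Alternatives:} A learner with unrestricted output still needs $\Omega(d^L)$ bits. For one head with $L\ge3$ and $\varepsilon\le1/d$, raw replay exceeds the optimum by a factor $\widetilde\Omega(\sqrt d)$ (Proposition~\ref{prop:limits}).
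\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Analytic continual learning and its memory.}
ACIL~\cite{acil} and RanPAC~\cite{ranpac} treat linear heads. \tessal~\cite{tessal} extends their statistics to gated multilinear networks, including GaLU~\cite{galu}. Knoblauch et al.~\cite{knoblauch} study the memory of exactly optimal continual learning. Chen, Papadimitriou and Peng~\cite{cpp} use communication complexity to show that memory must grow with the number of tasks, for a hypothesis class built for that purpose. We fix a given architecture and determine the dependence on both dimension and accuracy.

\paragraph{Sampling and sketching for polynomial features.}
Our buffer is the online row sampler of Cohen, Musco and Pachocki~\cite{cmp}, and our analysis of its spectrum and size follows theirs. Our sketch matrix is the limited-independence sign matrix of Clarkson and Woodruff~\cite{cw}. Sketches for low-rank tensor regression~\cite{hlw} reduce the number of rows, but each row keeps the full tensor dimension. The closest lower bounds concern \emph{evaluating} a loss: quadratic forms in~\cite{andoni}, and $\ell_p$ subspace sketches in~\cite{lww}. For $p=2L$, the latter gives $\Omega(d^{L+1})$ bits at constant accuracy, and recent streaming coresets use $\Ot(d^{L+1}/\varepsilon^2)$ words~\cite{wwxz}. A learner never has to report a loss value, so our lower bound must extract information from an approximate minimizer.

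\paragraph{Variance reduction and aggregation.}
Removing a coarse approximation before estimating the remainder is the classical control-variate idea. It turns $1/\varepsilon^2$ into $1/\varepsilon$ in Hutch++~\cite{hutch}. Discrepancy gives $1/\varepsilon$ coresets for kernel sums~\cite{pt}, and Chen et al.~\cite{attention} combine such coresets with exact low-degree moments for streaming attention. Expressing data through stored examples is the Nystr\"om idea~\cite{nystrom}. Averaging models is known to give faster statistical rates than selecting one~\cite{audibert}, and our two-head objective is a two-point version of $Q$-aggregation~\cite{drz}. We show that this gain has an exact counterpart in memory.

\section{Preliminaries and Memory Complexity}
\label{sec:prelim}

\paragraph{Protocol and notation.}
A stream consists of at most $N$ examples $(x,y)$, where $x\in\R^d$, $\norm{x}_2\le1$, and $y\in\R^C$ is one-hot. It is divided into tasks with disjoint label sets. We write $\Loss(h)$ for the average of $\norm{h(x)-y}_2^2$ over the whole stream.

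\paragraph{Decoupled-gate MLPs.}
Fix gate matrices $F_{\ell-1}\in\R^{k_\ell\times d}$ and a function $\sigma$ with $|\sigma|\le1$. The anchor maps are $\phi_1(x)=x$ and $\phi_\ell(x)=\sigma(F_{\ell-1}x)$ for $2\le\ell\le L$. A \emph{head} with weights $\theta=(W_1,\dots,W_L)$ computes
\begin{equation}
\label{eq:dgmlp}
f_\theta(x)=W_L\,\mathrm{diag}(\phi_L(x))\,W_{L-1}\cdots W_2\,\mathrm{diag}(\phi_2(x))\,W_1x\in\R^C .
\end{equation}
Expanding the product gives $f_\theta(x)_c=\ip{G(\theta)_c}{P(x)}$, where $P(x)=\bigotimes_\ell\phi_\ell(x)\in\R^D$ and $D=dk_2\cdots k_L$. A \emph{span predictor} is any map $x\mapsto(\ip{G_c}{P(x)})_{c\le C}$ with arbitrary tensors $G_c$. Every linear combination of heads is a span predictor, and so is every linear classifier on a linear sketch of $P(x)$.

Throughout, $L$ and $\sigma$ are fixed, $k_\ell=\Theta(d)$ and $3\le C\le d$. Joint training attains $\mathrm{OPT}=\min\Loss(f_\theta)$, where the minimum is over weights in $[-R,R]$.

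\begin{definition}[Memory Complexity]
\label{def:memory}
An $\varepsilon$-learner is a randomized one-pass algorithm that, on every fixed stream, returns with probability at least $2/3$ a predictor $h$ satisfying
\[
\Loss(h)\le(1+\varepsilon)\,\mathrm{OPT}+\eta .
\]
Its memory is the largest number of bits that it keeps between examples. Computation is unrestricted. We write $S_{\rm head}(\varepsilon)$ and $S_{\rm span}(\varepsilon)$ for the least memory of an $\varepsilon$-learner whose output is a head, respectively a span predictor.
\end{definition}

The term $\eta\in(0,1)$ allows real inputs to be rounded. It enters our bounds only through logarithms: $\Ot$ and $\Tt$ hide powers of $\log(dNR/\eta)$. The next assumption is used only for lower bounds.

\begin{assumption}[Gaussian Gates]
\label{ass:gates}
The entries of the gate matrices are independent $\mathcal N(0,1/d)$, and either
\textup{(a)} $\sigma(t)=\mathbf 1[t>0]$, or
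\textup{(b)} $\sigma'(0)$ exists and is nonzero, and $k_2+\dots+k_L\le d/2$.
\end{assumption}

Finally, put $a_i=(P(x_i),y_i)\in\R^{D'}$ with $D'=D+C$, and let $v_{\theta,c}=(G(\theta)_c,-e_c)$. The total squared error of $f_\theta$ is $\sum_cv_{\theta,c}^\top Mv_{\theta,c}$, where $M=\sum_ia_ia_i^\top$. For $\lambda>0$ we write $M_\lambda=M+\lambda I$ and $\norm{v}_\lambda^2=v^\top M_\lambda v$.

\section{BRACE}
\label{sec:method}

\subsection{Single-Pass Memory in Buffer Coordinates}

The buffer is a matrix whose rows are only ever appended. It starts as $B_0=\sqrt\lambda\,I_{D'}$, which takes no storage. Fix an oversampling rate $\rho\ge1$. When $a_i$ arrives, compute
\begin{equation}
\label{eq:alpha}
\alpha_i=B_{i-1}(B_{i-1}^\top B_{i-1})^{-1}a_i,\qquad \pi_i=\min\{1,\rho\norm{\alpha_i}_2^2\}.
\end{equation}
Thus $\alpha_i$ is the shortest coefficient vector that expresses $a_i$ through the current rows. Draw $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$, and append the row $a_i^\top/\sqrt{\pi_i}$ if $\xi_i=1$. Only the example's anchors and label are stored. Its row and its weight can be recomputed from the ordered list of stored examples.

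Let $B$ be the final buffer, and pad each $\alpha_i$ with zeros. Define
\begin{equation}
\label{eq:K}
K=\sum_i\Big(1-\frac{\xi_i}{\pi_i}\Big)\alpha_i\alpha_i^\top .
\end{equation}
Old rows never change, so $B^\top\alpha_i=a_i$ for every $i$. Also $B^\top B=\lambda I+\sum_i(\xi_i/\pi_i)a_ia_i^\top$. Together these give the exact identity
\begin{equation}
\label{eq:identity}
M_\lambda=B^\top(I+K)B .
\end{equation}
Weighted replay amounts to dropping $K$. \method keeps a linear sketch $\widetilde K=\Pi\,\vecop(K)\in\R^m$, where $\Pi$ has random entries $\pm m^{-1/2}$ and is stored as a seed. Let $\widehat K$ be the symmetric part of $\Pi^\top\widetilde K$, reshaped as a matrix. The estimate of $M_\lambda$ is
\begin{equation}
\label{eq:Mhat}
\widehat M=B^\top(I+\widehat K)B .
\end{equation}

\subsection{One-Head and Two-Head Solvers}

For a tuple $v=(v_c)_{c\le C}$ put $\Qh(v)=\sum_cv_c^\top\widehat Mv_c$, and let $\Theta_0$ be a fine finite grid of weights. The one-head solver minimizes $\Qh(v_\theta)$ over $\Theta_0$. The two-head solver minimizes
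\begin{equation}
\label{eq:pair}
\mathcal J(\theta_1,\theta_2)=\tfrac12\Qh(v_{\theta_1})+\tfrac12\Qh(v_{\theta_2})-\tfrac16\Qh(v_{\theta_1}-v_{\theta_2})
\end{equation}
over $\Theta_0^2$ and returns $(f_{\theta_1}+f_{\theta_2})/2$. The last term rewards disagreement between the heads. Algorithm~\ref{alg:brace} collects the steps.

\begin{algorithm}[t]
\small
\caption{\method}
\label{alg:brace}
\KwIn{ridge $\lambda$, oversampling rate $\rho$, sketch width $m$, buffer capacity}
Draw a seed for $\Pi$; set $B\leftarrow\sqrt\lambda I$ and $\widetilde K\leftarrow0$\;
\For{each example $i$}{
Round its anchors; compute $\alpha_i,\pi_i$ by Eq.~\eqref{eq:alpha}; draw $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$\;
$\widetilde K\leftarrow\widetilde K+(1-\xi_i/\pi_i)\,\Pi\,\vecop(\alpha_i\alpha_i^\top)$\;
\lIf{$\xi_i=1$}{store the example (fail if the buffer is full)}
}
Form $\widehat M$ by Eq.~\eqref{eq:Mhat} and run the one-head or two-head solver\;
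\end{algorithm}

\section{Theoretical Analysis}
\label{sec:theory}

We state the main theorem first, followed by the two results that give its upper bounds. Appendix~\ref{app:proofs} contains all proofs. Define
\[
\Psi(\varepsilon)=\min\big\{d^{L+1}/\varepsilon^2,\ d^{L+3/2}/\varepsilon,\ d^{2L}\big\},\qquad\Psi(0)=d^{2L}.
\]

\begin{theorem}[Memory--Accuracy Law]
\label{thm:law}
Under Assumption~\ref{ass:gates} there are constants $\varepsilon_0,\gamma>0$ such that the following holds with probability $1-o(1)$ over the gates as $d\to\infty$. For all $0\le\varepsilon\le\varepsilon_0$ and all $N,R,1/\eta\ge d^\gamma$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item \emph{One head:} if $L\ge3$, then $S_{\rm head}(\varepsilon)=\Tt(\Psi(\varepsilon))$.
\item \emph{Any span predictor:} if $L\ge2$, then $S_{\rm span}(\varepsilon)=\Tt(\Psi(\sqrt\varepsilon))$, and an average of two heads attains this bound.
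\end{enumerate}
The lower bounds lose no logarithmic factor. They use three tasks of one class each and charge only the state kept after the first task. The upper bounds hold for arbitrary gate matrices and any $|\sigma|\le1$.
\end{theorem}

\begin{table}[t]
\centering\small
\caption{\textbf{The three regimes of Theorem~\ref{thm:law}}, up to logarithmic factors.}
\label{tab:law}
\begin{tabular}{lllll}
\toprule
&\multicolumn{2}{c}{One head}&\multicolumn{2}{c}{Two or more heads}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Optimal memory&Range of $\varepsilon$&Bits&Range of $\varepsilon$&Bits\\
\midrule
Buffer&$[d^{-1/2},\varepsilon_0]$&$d^{L+1}/\varepsilon^2$&$[d^{-1},\varepsilon_0]$&$d^{L+1}/\varepsilon$\\
Buffer and sketch&$[d^{-(L-3/2)},d^{-1/2}]$&$d^{L+3/2}/\varepsilon$&$[d^{-(2L-3)},d^{-1}]$&$d^{L+3/2}/\sqrt\varepsilon$\\
Exact moments&$[0,d^{-(L-3/2)}]$&$d^{2L}$&$[0,d^{-(2L-3)}]$&$d^{2L}$\\
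\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Insight.}
Table~\ref{tab:law} lists the regimes. At $\varepsilon=d^{-(L-3/2)}$, one head needs as much memory as the full moment tensor, while two heads need only $\Ot(d^{3L/2+3/4})$ bits. The gap comes from nonconvexity. Later tasks can force up to $\Theta(d^2)$ coefficients of a single head to take one of two values each. The first task then decides the best value of each coefficient, and a wrong choice has a first-order cost. An ensemble can stay between the two values, where the cost of ignorance is second order.

\begin{theorem}[Sampling and Sketching Errors Multiply]
\label{thm:memory}
Fix a stream of at most $N$ records of $b$ bits, each determining a nonzero vector $a_i\in\R^{D'}$. Fix a finite set $\mathcal V\subset\R^{D'}$ and $\delta\in(0,1/2]$. Suppose that bounds $\Gamma\ge\max\{1,\log\det(M_\lambda/\lambda)\}$ and $H\ge\max\{1,\log|\mathcal V|\}$ are known. With suitable parameters, \method satisfies, with probability at least $9/10$,
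\begin{equation}
\label{eq:bilinear}
|v^\top(\widehat M-M_\lambda)v'|\le\delta\norm{v}_\lambda\norm{v'}_\lambda\qquad\text{for all }v,v'\in\mathcal V .
\end{equation}
Up to powers of $\log(ND'\Gamma H/\delta)$, its memory is at most
\[
\min\Big\{\frac{\Gamma b}{\delta^2},\ \ \Gamma b+H+\frac{\Gamma\sqrt{Hb}}{\delta}\Big\}.
\]
\end{theorem}

\noindent\textbf{Insight.}
The buffer costs about $\rho\Gamma b$ bits and leaves an error with $\norm K_F^2\approx\Gamma/\rho$. The sketch multiplies this squared error by $H/m$. Giving the two parts equal memory yields the term $\Gamma\sqrt{Hb}/\delta$. For a DG-MLP we have $\Gamma\approx d^L$, $H\approx d^2$ and $b\approx d$, which explains the exponent $L+3/2$.

\begin{theorem}[Averaging Two Heads Squares the Error]
\label{thm:solver}
Let $Q(v)=\sum_c\norm{v_c}_\lambda^2$ and $Q^*=\min_{\theta\in\Theta_0}Q(v_\theta)$. Suppose that Eq.~\eqref{eq:bilinear} holds with $\delta\le1/8$ for the set $\mathcal V$ of all vectors $v_{\theta,c}$ and $\frac12(v_{\theta_1,c}+v_{\theta_2,c})-v_{\theta,c}$ with $\theta,\theta_1,\theta_2\in\Theta_0$ and $c\le C$. Then:
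\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item the one-head solver returns $\theta$ with $Q(v_\theta)\le(1+4\delta)Q^*$;
\item the two-head solver returns $\theta_1,\theta_2$ with $Q\big(\frac12(v_{\theta_1}+v_{\theta_2})\big)\le(1+6\delta^2)Q^*$.
\end{enumerate}
\end{theorem}

The last result shows that no choice of output avoids an exponent that grows with depth, and that a better choice of exemplars cannot replace the sketch.

\begin{proposition}[Limits of the Alternatives]
\label{prop:limits}
With the gates and $N,R,\eta$ as in Theorem~\ref{thm:law}:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For $L\ge2$ and $\varepsilon\le1$, every $\varepsilon$-learner needs $\Omega(d^L)$ bits, whatever function it outputs.
\item Let $L\ge3$ and $\varepsilon\le1/d$. Suppose that an $\varepsilon$-learner outputs a head, and that its state is a list of past examples with $\mathrm{polylog}(d)$-bit weights. Then it needs $\widetilde\Omega(\min\{d^{L+1}/\varepsilon,d^{2L}\})$ examples. At $d$ numbers per example, this is $\widetilde\Omega(\sqrt d\,\Psi(\varepsilon))$ numbers.
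\end{enumerate}
\end{proposition}

\section{Conclusion}

For DG-MLPs of fixed depth $L\ge3$ and width $\Theta(d)$ under Assumption~\ref{ass:gates}, we determined the worst-case memory needed to approach joint training, at every small relative accuracy and up to logarithmic factors. No state of depth-independent size achieves this, and absolute memorization requires as many bits as the full moment tensor. At intermediate accuracy, a buffer with a sketch of its error is optimal and improves polynomially on both sampled replay and exact moments. A second head reduces the memory further, and additional heads do not.

\appendix

\section{Complete Theoretical Proofs}
\label{app:proofs}

Besides the inequalities of Hoeffding and Fano, we use three published results.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item \emph{Matrix Freedman}~\cite{tropp}. Let $Y_i$ be a martingale of symmetric $D'\times D'$ matrices with $Y_0=0$. Suppose that its increments $X_i$ satisfy $\norm{X_i}\le r$ and $\norm{\sum_i\E_{i-1}X_i^2}\le s$ almost surely. Then $\Pr[\max_i\norm{Y_i}\ge t]\le2D'\exp\big(-\frac{t^2/2}{s+rt/3}\big)$.
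\item \emph{Sign sketches}~\cite{cw}. There is an absolute constant $c$ such that the following holds for $t,\beta\in(0,1/2]$. Let $\Pi$ have $m\ge ct^{-2}\log(1/\beta)$ rows, with unbiased, $\lceil c\log(1/\beta)\rceil$-wise independent entries $\pm m^{-1/2}$. Then for fixed $x,y$, we have $|\ip{\Pi x}{\Pi y}-\ip xy|\le t\norm x\norm y$ with probability at least $1-\beta$.
\item \emph{Gaussian matrices}~\cite{ds}. For $r\le d$, an $r\times d$ standard Gaussian matrix has least singular value at least $\sqrt d-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$.
\end{enumerate}

\subsection{Lemma~\ref{lem:buffer} and Proof of Theorem~\ref{thm:memory} (Sampling and Sketching Errors Multiply)}

\begin{lemma}[Buffer Estimates]
\label{lem:buffer}
Let $t\in(0,1]$ and $\rho\ge6t^{-2}\log(100D')$, and run the sampler without a capacity limit. Each of the following holds with probability at least $49/50$:
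\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $(1-t)M_\lambda\preceq B^\top B\preceq(1+t)M_\lambda$;
\item at most $100\rho\Gamma$ examples are stored;
\item $\norm K_F^2\le100\Gamma/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Sigma_i=B_i^\top B_i$, so that $\norm{\alpha_i}^2=a_i^\top\Sigma_{i-1}^{-1}a_i$.

(i) Put $u_i=M_\lambda^{-1/2}a_i$, so that $\sum_iu_iu_i^\top\preceq I$. Consider the martingale with increments $X_i=(\xi_i/\pi_i-1)u_iu_i^\top$, stopped when its norm first exceeds $t$. Before it stops, $\Sigma_{i-1}\preceq2M_\lambda$, and hence $\norm{\alpha_i}^2\ge\norm{u_i}^2/2$. If $\pi_i=1$ then $X_i=0$. Otherwise $\norm{u_i}^2/\pi_i\le2/\rho$, which gives $\norm{X_i}\le2/\rho$ and $\E_{i-1}X_i^2\preceq(2/\rho)u_iu_i^\top$. By (F1), the martingale stops with probability at most $2D'e^{-3\rho t^2/16}\le1/50$. If it does not stop, its final value is $M_\lambda^{-1/2}B^\top BM_\lambda^{-1/2}-I$.

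(ii) Let $n_B$ be the number of stored examples. Storing example $i$ multiplies $\det\Sigma_{i-1}$ by $1+\norm{\alpha_i}^2/\pi_i\ge1+1/\rho\ge e^{1/(2\rho)}$. So $n_B\le2\rho\log\det(B^\top B/\lambda)$. Since $\E[B^\top B]=M_\lambda$ and $\log\det$ is concave, $\E n_B\le2\rho\Gamma$. Apply Markov's inequality.

(iii) The terms of Eq.~\eqref{eq:K} are martingale differences. They vanish when $\pi_i=1$, and otherwise $\norm{\alpha_i}^2=\pi_i/\rho$. Therefore
\[
\E\norm K_F^2=\sum_i\E\big[(\pi_i^{-1}-1)\norm{\alpha_i}^4\big]\le\rho^{-2}\sum_i\E\pi_i=\rho^{-2}\,\E n_B\le2\Gamma/\rho .
\]
Apply Markov's inequality again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Set the capacity to $\lfloor100\rho\Gamma\rfloor$ examples. For the first bound, take $\rho=6\delta^{-2}\log(100D')$ and use no sketch. Then Eq.~\eqref{eq:bilinear} follows from Lemma~\ref{lem:buffer}(i) with $t=\delta$.

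For the second bound, take
\[
\rho=\max\big\{6\log(100D'),\ \sqrt{H/b}\,/\delta\big\},\qquad t_1=\min\big\{1/2,\ \delta\sqrt{\rho/\Gamma}/40\big\}.
\]
Pad the $\alpha_i$ to length $J=D'+\lfloor100\rho\Gamma\rfloor$, and pad $B$ with zero rows. Condition on a run of the sampler in which the three events of Lemma~\ref{lem:buffer} hold with $t=1$. The sampler does not use $\Pi$, so $\Pi$ keeps its distribution.

For $v,v'\in\mathcal V$, let $Z$ be the symmetric part of $(Bv)(Bv')^\top$. Then $\norm Z_F\le2\norm v_\lambda\norm{v'}_\lambda$. By Eqs.~\eqref{eq:identity} and~\eqref{eq:Mhat},
\[
v^\top(\widehat M-M_\lambda)v'=\ip{\Pi\,\vecop K}{\Pi\,\vecop Z}-\ip KZ .
\]
Apply (F2) with accuracy $t_1$ and $\beta=e^{-2H}/50$. With probability at least $49/50$, for all pairs at once, this difference is at most
\[
t_1\cdot10\sqrt{\Gamma/\rho}\cdot2\norm v_\lambda\norm{v'}_\lambda\le\tfrac\delta2\norm v_\lambda\norm{v'}_\lambda
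\]
in absolute value. The required width is $m=O(H+H\Gamma/(\rho\delta^2))$, and the seed has $O(H\log(mJ))$ bits.

It remains to bound the precision of the counters. Round every coordinate of every increment of $\widetilde K$ to a multiple of $\delta/(4NJ\sqrt m)$. The accumulated error has norm at most $\delta/(4J)$. Since $\norm\Pi\le\norm\Pi_F=J$, it changes the estimate by at most $\frac\delta4\norm Z_F\le\frac\delta2\norm v_\lambda\norm{v'}_\lambda$. Each term of Eq.~\eqref{eq:K} has Frobenius norm at most $1/\rho\le1$. So each counter needs $O(\log(NJm/\delta))$ bits.

The total failure probability is at most $4/50$. Up to logarithms, the memory is $\rho\Gamma b+H+H\Gamma/(\rho\delta^2)$. Our choice of $\rho$ gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:solver} (Averaging Two Heads Squares the Error)}

\begin{proof}
Write $Q(\cdot,\cdot)$ and $\Qh(\cdot,\cdot)$ for the associated bilinear forms. Summing Eq.~\eqref{eq:bilinear} over classes and using Cauchy--Schwarz gives $|\Qh(v,v')-Q(v,v')|\le\delta\sqrt{Q(v)Q(v')}$ for tuples with components in $\mathcal V$. Part (i) follows because $(1+\delta)/(1-\delta)\le1+4\delta$.

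For (ii), let $\theta_*$ attain $Q^*$. Put $v_*=v_{\theta_*}$, $\bar v=\frac12(v_{\theta_1}+v_{\theta_2})$, $e=\frac12(v_{\theta_1}-v_{\theta_2})$ and $\Delta=\bar v-v_*$. The parallelogram identity holds for every quadratic form, definite or not. It gives
\begin{align*}
\mathcal J(\theta_1,\theta_2)&=\Qh(\bar v)+\tfrac13\Qh(e),\\
\tfrac12\big(\mathcal J(\theta_*,\theta_1)+\mathcal J(\theta_*,\theta_2)\big)&=\tfrac12\Qh(v_*)+\tfrac12\Qh(\bar v)+\tfrac13\Qh(e)-\tfrac16\Qh(\Delta).
\end{align*}
The first line is at most the second by minimality. Hence $\Qh(\bar v)+\frac13\Qh(\Delta)\le\Qh(v_*)$, that is, $2\Qh(v_*,\Delta)\le-\frac43\Qh(\Delta)$. Since $\delta\le1/8$,
\begin{align*}
Q(\bar v)-Q^*=2Q(v_*,\Delta)+Q(\Delta)
&\le2\delta\sqrt{Q^*Q(\Delta)}-\tfrac43(1-\delta)Q(\Delta)+Q(\Delta)\\
&\le2\delta\sqrt{Q^*Q(\Delta)}-\tfrac16Q(\Delta)\ \le\ 6\delta^2Q^*.\qedhere
\end{align*}
\end{proof}

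\subsection{Proof of Theorem~\ref{thm:law}: Upper Bounds}

The loss of a head, or of an average of two heads, on one example is a polynomial of fixed degree in the anchors and weights. On the allowed ranges its Lipschitz constant is $(dR)^{O(1)}$. Round the anchors to a grid of mesh $\eta/(dR)^{O(1)}$, and let $\Theta_0$ be a grid of the same mesh for weights in $[-R,R]$. Choose the mesh so that each of these two roundings changes any such loss by at most $\eta/8$. Choose $\lambda=\eta/(dR)^{O(1)}$ so that $\lambda\sum_c\norm{v_{\theta,c}}_2^2\le\eta/8$ on $\Theta_0$.

A rounded example has $b=\Ot(d)$ bits. A head has $O(d^2)$ weights, so the set $\mathcal V$ of Theorem~\ref{thm:solver} allows $H=\Ot(d^2)$. Since $\norm{a_i}^2\le D+1$, we may take $\Gamma=D'\log(1+N(D+1)/\lambda)=\Ot(d^L)$. Theorem~\ref{thm:memory} now gives Eq.~\eqref{eq:bilinear} with $\Ot(\min\{d^{L+1}/\delta^2,d^{L+3/2}/\delta\})$ bits for $\delta\ge d^{-L}$. Storing the matrix $M$ of the rounded examples gives it for every $\delta\ge0$ with $\Ot(d^{2L})$ bits. So $\Ot(\Psi(\delta))$ bits suffice.

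Apply Theorem~\ref{thm:solver} with $\delta=\varepsilon/4$ for one head and $\delta=\sqrt{\varepsilon/6}$ for two. After dividing by the stream length, the output has loss at most $(1+\varepsilon)(\mathrm{OPT}+3\eta/8)+\eta/8\le(1+\varepsilon)\mathrm{OPT}+\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:law}: Lower Bounds}
\label{app:lower}

The first task hides many random signs in its second moments. The other two tasks select a small set of these signs and force the output to reveal most of them. Throughout, $d$ is sufficiently large.

\paragraph{Step 1: Controlling the gates.}
Let $n$ be the largest power of two with $8n+2\le\min\{k_2,\dots,k_L,d/(2L)\}$. Then $n=\Theta(d)$. A \emph{pattern} is a tuple $\omega=(\omega_2,\dots,\omega_L)$ with $\omega_\ell\in\{0,1\}^{4n+1}$. A \emph{virtual input} is a pair $(\omega,u)$ with $u\in\R^{2n+1}$ and $\norm u\le d$. A \emph{virtual head} is a network of the form~\eqref{eq:dgmlp} with input $(1,u)$, gates $\phi_\ell=\omega_\ell$ and weights in $[-1,1]$.

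\begin{lemma}[Virtual Inputs]
\label{lem:virtual}
With probability $1-o(1)$ over the gates, there is a map $(\omega,u)\mapsto x(\omega,u)$ into the unit ball with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Each output coordinate of a span predictor has the form $h^0(\omega)+h^1(\omega,u)$ at $x(\omega,u)$. Here $h^0$ has degree at most two in each $\omega_\ell$, and $h^1$ is linear in $u$ and affine in each $\omega_\ell$.
\item For a single head with $L\ge3$, switching on gate $i$ of $\omega_2$ changes $h^1$ by a product $A_i(\omega_3,\dots,\omega_L)\,V_i(u)$, where $A_i$ is affine in $\omega_3$ and $V_i$ is linear.
\item Every virtual head agrees on all virtual inputs with a head whose weights are at most $d^6$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
Assign two actual gates, an active gate and a reference gate, to each virtual gate. In case (a) of Assumption~\ref{ass:gates}, let $F$ consist of the rows of these gates. In case (b), let $F$ consist of all gate rows. In both cases $F$ has at most $d/2$ rows. By (F3), its least singular value is at least $1/4$ with probability $1-o(1)$.

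As a function of $F$ alone, choose a unit vector $x_0\in\ker F$ and an isometry $U$ from $\R^{2n+1}$ into $\ker F\cap x_0^\perp$. Let $s(\omega)$ be the vector that equals $+1$ at the active gates switched on by $\omega$ and $-1$ at all other rows of $F$. With $\nu=d^{-5}$, set
\[
x(\omega,u)=\tfrac12x_0+\nu\big(F^\dagger s(\omega)+Uu\big).
\]
Then $Fx=\nu s(\omega)$ and $\norm{x-x_0/2}\le2d^{-4}$.

In case (a), each gate row $r$ outside $F$ is independent of $x_0$. With probability $1-o(1)$, all $O(d)$ such rows satisfy $|\ip r{x_0}|\ge d^{-2}$ and $\norm r\le2$, so their gates are constant on our inputs. In both cases, therefore, an active gate equals $\sigma_0+(\sigma_1-\sigma_0)\omega_{\ell,i}$, where $\sigma_0=\sigma(-\nu)$ and $\sigma_1=\sigma(\nu)$. Reference gates equal $\sigma_0$, and all other gates are constant. Also $|\sigma_1-\sigma_0|=\Omega(\nu)$.

Part (i) follows because $P(x)$ is multilinear in the anchors and $x$ is affine in $(\omega,u)$. For (ii), Eq.~\eqref{eq:dgmlp} shows that $h^1$ is a sum over the actual gates $i$ of layer $2$. Its $i$th term is the product of $\phi_{2,i}$, of $\nu(W_1Uu)_i$, and of a multilinear function of $\phi_3,\dots,\phi_L$. Switching on a virtual gate of layer $2$ changes only one factor $\phi_{2,i}$.

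For (iii), note that $\ip{2x_0}x=1$ and $\nu^{-1}U^\top x=u$, so the first layer can read $(1,u)$. Give an active gate and its reference gate the same incoming weights. Give them the virtual outgoing weights multiplied by $+1/(\sigma_1-\sigma_0)$ and $-1/(\sigma_1-\sigma_0)$, respectively. The pair then acts as the virtual gate. All other weights are zero.
\end{proof}

From now on, gates and inputs are virtual. Write $u=(u_0,u',u'')\in\R\times\R^n\times\R^n$, with basis vectors $e_0$, $e'_j$ and $e''_j$. We use only the first three outputs. Our comparison heads set the others to zero, and the others can only increase the learner's loss.

\paragraph{Step 2: The first task.}
Let $q\le n^{L-1}$ be a power of two, to be chosen in Step 5. Write $q=g_2\cdots g_L$ with powers of two $g_\ell\le n$ and $g_2=g:=\min\{q,n\}$. Allocate the gates of layer $\ell$ as follows.
\begin{itemize}[itemsep=0pt]
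\item One \emph{constant} gate is on in every example.
\item There are $n/g_\ell$ groups. Each has a \emph{marker}, $g_\ell$ \emph{row} gates $r_{\ell,i}$ and $g_\ell$ \emph{column} gates $c_{\ell,i}$.
\item In layer $2$, each column gate has a \emph{twin} $\bar c_{2,i}$. Layer $3$, if present, has $n$ \emph{auxiliary} gates $o_1,\dots,o_n$.
\end{itemize}
This uses at most $4n+1$ gates per layer. A \emph{block} is a choice of one group in every layer, so there are $n^{L-1}/q$ blocks. The \emph{local gates} of a block are its row, column and twin gates and the auxiliary gates. A \emph{local pattern} has the constant gates and the block's markers on, and has every other non-local gate off.

Let $\Omega$ be a multiset of sign vectors $(\xi_{\ell,i},\xi'_{\ell,i})_{2\le\ell\le L,\,i\le g_\ell}$ whose coordinates are unbiased, $4$-wise independent within each layer and independent across layers. Standard constructions give $|\Omega|=n^{O(1)}$. In any block, an element of $\Omega$ defines the local pattern
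\[
r_{\ell,i}=\tfrac12(1+\xi_{\ell,i}),\qquad c_{\ell,i}=\tfrac12(1+\xi'_{\ell,i}),\qquad\bar c_{2,i}=1-c_{2,i},\qquad o_j=0 .
\]
Let $\mathcal I=[g_2]\times\dots\times[g_L]$. For each block and each $a,b\in\mathcal I$, draw an independent uniform matrix $X_{a,b}\in\{\pm1\}^{n\times n}$. These are the hidden signs, and there are $n^{L+1}q$ of them. For each block and each element of $\Omega$, put
\begin{equation}
\label{eq:Z}
Z=\tau\sum_{a,b\in\mathcal I}\chi_{a,b}X_{a,b},\qquad
\chi_{a,b}=\prod_{\ell=2}^L\xi_{\ell,a_\ell}\xi'_{\ell,b_\ell},\qquad
\tau=\frac1{8q\sqrt n},\qquad
\Sigma=\begin{pmatrix}I&Z\\Z^\top&I\end{pmatrix}.
\end{equation}
For fixed unit vectors $y,y'$, Hoeffding's inequality gives $\Pr[y^\top Zy'>1/2]\le e^{-8n}$. Take a $1/4$-net of the sphere with at most $9^n$ points. Then $\norm Z$ is at most twice the maximum of $y^\top Zy'$ over the net, so $\Pr[\norm Z>1]\le81^ne^{-8n}$. Thus, with probability $1-o(1)$, all the matrices $\Sigma$ are positive semidefinite.

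On this event, \textbf{task 1} is defined as follows. For each block and each element of $\Omega$, it contains $4n$ examples of class $1$ with the corresponding pattern. They have $u_0=0$, and $(u',u'')$ ranges over $\pm\sqrt{2n}$ times the columns of $\Sigma^{1/2}$. Given the pattern, $u$ is thus symmetric about zero, and $(u',u'')$ has second moment $\Sigma$. Let $N_0$ be the number of examples in one block. The \emph{scaled loss} of a predictor is its total squared error on the stream divided by $N_0$.

\paragraph{Step 3: The later tasks.}
A \emph{query} consists of a block, an index $a\in\mathcal I$, indices $b_3,\dots,b_L$, and $j_0\in[n]$. Its \emph{answer} is the matrix $Y\in\{\pm1\}^{g\times n}$ with
\[
Y_{ij}=\big(X_{a,(i,b_3,\dots,b_L)}\big)_{j_0,j}.
\]
The answers partition the hidden signs. Fix a query, put $\mu=gn$, and let the gate symbols refer to its block. For $w\in\R^{g\times n}$ define
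\[
f_w=u'_{j_0}\prod_{\ell=2}^Lr_{\ell,a_\ell}+\frac1{\sqrt\mu}\prod_{\ell=3}^Lc_{\ell,b_\ell}\sum_{i,j}(c_{2,i}-\bar c_{2,i})\,w_{ij}\,u''_j .
\]
The \emph{soft family} is $\{f_w:w\in[-1,1]^{g\times n}\}$. For $L\ge3$, the \emph{rigid family} consists of the functions
\[
f^\star_z=u'_{j_0}\prod_{\ell=2}^Lr_{\ell,a_\ell}+\frac1{\sqrt\mu}\prod_{\ell=4}^Lc_{\ell,b_\ell}\sum_i(c_{2,i}-\bar c_{2,i})\Big(c_{3,b_3}-\sum_{j:z_{ij}=1}o_j\Big)\Big(u_0+\sum_jz_{ij}u''_j\Big)
\]
with $z\in\{\pm1\}^{g\times n}$. Note that $f^\star_z=f_z$ when $u_0=0$ and the auxiliary gates are off. We use the rigid family for part (a) of the theorem and the soft family for part (b).

Consider the pairs $(\omega,u)$ in which $\omega$ is a local pattern with at most two local gates on in each layer, and
\[
u\in\{0,\ \sqrt\mu\,e_0\}\cup\{e'_j,\ e''_j,\ e''_j+e_0,\ e''_j-e_0:j\in[n]\}.
\]
Such a pair is a \emph{$0$-probe} if every member of the family equals $0$ there, and a \emph{$1$-probe} if every member equals $1$. \textbf{Task 2} consists of the $0$-probes, labelled as class $2$. \textbf{Task 3} consists of the $1$-probes, labelled as class $3$. Each probe is repeated $\Lambda N_0$ times, where $\Lambda$ is a large fixed power of $d$. These two tasks depend on the query but not on the hidden signs.

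Let $\mathbf m$ be the product of the block's markers. For each member $f$ of the family, the triple
\begin{equation}
\label{eq:comparator}
(1-\mathbf m,\ \mathbf m-f,\ f)
\end{equation}
is a virtual head. Indeed, the functions $1$ and $\mathbf m$ and the two summands of $f$ are computed by subnetworks on disjoint sets of gates, and the last layer combines them. This head has zero error on all probes. It also has zero error on the first-task examples of every other block, where $\mathbf m=f=0$.

Let $\E$ now denote the average over the first-task examples of the queried block. We claim that
\begin{equation}
\label{eq:energy}
\En(w):=\E f_w^2=2^{1-L}+2^{2-L}\,\frac{\norm w_F^2}\mu+2\kappa\,\frac{\ip wY}\mu,
\qquad\kappa:=2^{3-2L}\,\tau\sqrt\mu=4^{-L}\,\frac{\sqrt g}q .
\end{equation}
The first two terms are the second moments of the two summands of $f_w$, using $c_{2,i}-\bar c_{2,i}=\xi'_{2,i}$. In the cross term, averaging over $u$ replaces $u'_{j_0}u''_j$ by $Z_{j_0,j}$. By $4$-wise independence,
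\[
\E\Big[\chi_{a',b'}\;\xi'_{2,i}\prod_{\ell=2}^Lr_{\ell,a_\ell}\prod_{\ell=3}^Lc_{\ell,b_\ell}\Big]
=2^{3-2L}\,\mathbf 1\big[a'=a,\ b'=(i,b_3,\dots,b_L)\big].
\]
This proves Eq.~\eqref{eq:energy}. By symmetry $\E f_w=0$. So the head~\eqref{eq:comparator} with parameter $w$ (or $z=w$) has scaled loss $2+2\En(w)$.

\paragraph{Step 4: The probes determine the form of the output.}

\begin{lemma}[Pinning]
\label{lem:pin}
Let $h$ be a span predictor with scaled loss at most $11$. If $\Lambda$ is a large enough power of $d$, there are $w,w'\in\R^{g\times n}$, determined by $h$ and the query, such that the scaled loss of $h$ is at least
\[
2+\En(w)+\En(w')-d^{-3L}.
\]
If the family is rigid and $h$ is a single head, then $w$ and $w'$ can be taken in $\{\pm1\}^{g\times n}$.
\end{lemma}

\begin{proof}
Every output coordinate $h_c$ is within $\zeta=\sqrt{11/\Lambda}$ of its target at every probe. Write $\approx$ for equality up to $d^{O(1)}\zeta$, where the exponent depends only on $L$.

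We use one interpolation fact. Suppose that a function of local patterns has degree at most $e\le2$ in each layer. By M\"obius inversion, each coefficient of its multilinear expansion is a signed sum of $O(1)$ values at patterns with at most $e$ local gates on per layer. There are $d^{O(1)}$ coefficients. So if those values are $\approx0$, then the function is $\approx0$ on all local patterns.

Let $\varphi$ be either $h_3$ or $1-h_2$, and decompose it as $\varphi^0+\varphi^1$ by Lemma~\ref{lem:virtual}(i). In both cases $\varphi\approx0$ at $0$-probes and $\varphi\approx1$ at $1$-probes. All candidate pairs with $u=0$ are $0$-probes. Hence $\varphi^0\approx0$, and likewise $h_1^0\approx0$, on all local patterns. It follows that $\varphi^1$ also takes approximately the prescribed value at each probe.

\emph{The linear part.} We describe a local pattern by listing its local gates that are on. Let $\mathbf c$ stand for $c_{3,b_3},\dots,c_{L,b_L}$, and define
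\[
w_{ij}=\sqrt\mu\;\varphi^1(c_{2,i},\mathbf c\,;\,e''_j).
\]
Consider a pattern with no auxiliary gate and at most one local gate per layer, together with $u\in\{e'_j,e''_j\}$. Such a pair is a probe, with value $f_w$, unless it is $(c_{2,i},\mathbf c\,;e''_j)$ or $(\bar c_{2,i},\mathbf c\,;e''_j)$. At the first exception, $\varphi^1=f_w$ by definition. At the second, affinity in layer $2$ gives
\[
\varphi^1(\bar c_{2,i},\mathbf c\,;e''_j)=\varphi^1(c_{2,i},\bar c_{2,i},\mathbf c\,;e''_j)+\varphi^1(\mathbf c\,;e''_j)-\varphi^1(c_{2,i},\mathbf c\,;e''_j)\approx-w_{ij}/\sqrt\mu,
\]
because the first two terms on the right are values at $0$-probes. This is again the value of $f_w$. By interpolation and linearity in $u$, we get $\varphi\approx f_w$ on all first-task examples of the block.

\emph{Rigidity.} Suppose that the family is rigid and $h$ is a single head. Fix $i$ and $j$, and keep $c_{4,b_4},\dots,c_{L,b_L}$ on. For a set $T$ of local gates in layer $3$, Lemma~\ref{lem:virtual}(ii) gives
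\[
\varphi^1(c_{2,i},T\,;u)-\varphi^1(T\,;u)=A(T)\,V(u),
\]
with $A$ affine and $V$ linear. In every case below, the subtracted term is a value at a $0$-probe, since no local gate of layer $2$ is on. From the formula for $f^\star_z$, we obtain
\begin{align*}
A(\{c_{3,b_3}\})\,V(\sqrt\mu\,e_0)&\approx1,& A(\emptyset)\,V(\sqrt\mu\,e_0)&\approx0,\\
A(\{o_j\})\,V(e''_j-e_0)&\approx0,& A(\{c_{3,b_3},o_j\})\,V(e''_j+e_0)&\approx0 .
\end{align*}
The last two are $0$-probes because $\mathbf 1[z_{ij}=1](z_{ij}-1)$ and $\mathbf 1[z_{ij}=-1](z_{ij}+1)$ vanish for both signs.

Rescale $A$ and $V$ so that $V(\sqrt\mu\,e_0)=1$. Then $A(\{c_{3,b_3}\})\approx1$ and $A(\emptyset)\approx0$. By affinity, $A(\{c_{3,b_3},o_j\})-A(\{o_j\})\approx1$, so one of these two numbers has absolute value at least $1/3$. Therefore $V(e''_j)\approx V(e_0)$ or $V(e''_j)\approx-V(e_0)$. This gives $w_{ij}\approx\sqrt\mu\,V(e''_j)\approx\pm1$. Rounding $w$ to signs thus preserves $\varphi\approx f_w$.

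\emph{The loss.} Let $w$ come from $\varphi=h_3$ and $w'$ from $\varphi=1-h_2$. By symmetry in $u$, we have $\E(h_1-1)^2\ge\E(h_1^0-1)^2\approx1$. Since $\E h_2^2$ and $\E h_3^2$ are at most $11$, we also have
\[
\E h_2^2\approx\E(1-f_{w'})^2=1+\En(w'),\qquad\E h_3^2\approx\En(w).
\]
Add the three terms, and choose $\Lambda$ so that the total error is at most $d^{-3L}$.
\end{proof}

\paragraph{Step 5: Recovering the hidden signs.}
The stream has length $d^{O(1)}$. Choose $\gamma\ge6$ so that the length is at most $d^{\gamma-3L}$. Then the stream is admissible, the heads~\eqref{eq:comparator} compete in $\mathrm{OPT}$ by Lemma~\ref{lem:virtual}(iii), and $\eta$ contributes at most $d^{-3L}$ to the scaled loss.

Let $\En_{\min}$ be the minimum of $\En$ over $\{\pm1\}^{g\times n}$ in part (a), and over $\R^{g\times n}$ in part (b). These minima are attained at $-Y$ and at $-2^{L-2}\kappa Y$, respectively. Both points are parameters of the corresponding family. The optimal scaled loss is therefore at most $2+2\En_{\min}\le5$. When the learner succeeds, its scaled loss is at most $11$, and Lemma~\ref{lem:pin} gives
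\begin{equation}
\label{eq:excess}
\En(w)-\En_{\min}\le5\varepsilon+2d^{-3L}.
\end{equation}
Guess that $Y=-\mathrm{sign}(w)$, and let $\mathrm{err}$ be the fraction of entries with $w_{ij}Y_{ij}\ge0$. Note that $d^{-3L}=o(\kappa^2)$.
\begin{itemize}[itemsep=1pt]
\item In part (a), Eq.~\eqref{eq:energy} gives $\En(w)-\En_{\min}=4\kappa\cdot\mathrm{err}$. By Eq.~\eqref{eq:excess}, $\mathrm{err}\le1/10$ whenever $\varepsilon\le\kappa/20$.
\item In part (b), $\En(w)-\En_{\min}=2^{2-L}\norm{w+2^{L-2}\kappa Y}_F^2/\mu\ge\kappa^2\cdot\mathrm{err}$. So $\mathrm{err}\le1/10$ whenever $\varepsilon\le\kappa^2/60$.
\end{itemize}

Suppose that the relevant condition on $\varepsilon$ holds, and that the learner keeps $S$ bits after task 1. A decoder that knows this state can run the learner on tasks 2 and 3 for any query. It thereby guesses every hidden sign, with average error probability at most $\frac13+\frac23\cdot\frac1{10}+o(1)\le0.41$. The signs are independent and uniform. Fano's inequality for each sign and the concavity of the binary entropy $H_2$ give
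\[
S\ge(1-H_2(0.41))\,n^{L+1}q .
\]
The same bound holds if the learner has free access to a random string, by conditioning on it.

Finally, $\kappa=4^{-L}\min\{q^{-1/2},\sqrt n/q\}$. Take $\varepsilon_0=16^{-L}/60$, so that $q=1$ satisfies both conditions, and choose the largest admissible power of two $q\le n^{L-1}$. In part (a) this gives $q=\Theta(\min\{\varepsilon^{-2},\sqrt n/\varepsilon,n^{L-1}\})$, and hence $S=\Omega(\Psi(\varepsilon))$. In part (b) the same holds with $\sqrt\varepsilon$ in place of $\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:limits} (Limits of the Alternatives)}

\begin{proof}
(i) For each $(j,i_2,\dots,i_L)\in[n]^L$, take the virtual input with $u=e'_j$ in which layer $\ell$ has only its constant gate and gate $i_\ell$ on. Attach an independent uniform bit to each of these $n^L$ points. Task 1 contains $100$ copies, in class $1$, of every point whose bit is one. Task 2 contains a single queried point $x$ in class $2$.

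The monomial $f=u'_j\prod_\ell\omega_{\ell,i_\ell}$ of $x$ equals one at $x$ and zero at the other points. If the bit of $x$ is zero, the virtual head $(1-f,f,0)$ has no error. A successful output then satisfies $\norm{h(x)-e_2}^2\le0.1$. If the bit is one, the head $(1,0,0)$ has total error $2$, so $100\norm{h(x)-e_1}^2\le4.1$. These two conclusions exclude each other. Every bit can therefore be recovered with probability $2/3$, and Fano's inequality gives $S=\Omega(n^L)$.

(ii) We change task 1 in Appendix~\ref{app:lower} so that its examples come from a fixed set of size $d^{O(1)}$. Let $T_0=\lceil c\,q\sqrt{\log d}\rceil$ for a large constant $c$, and set $\tau=1/(nT_0)$ in Eq.~\eqref{eq:Z}. The entries of $Z/\tau$ are sums of $q^2$ independent signs. With probability $1-o(1)$, they are all at most $T_0$ in absolute value.

For each block, each element of $\Omega$, each $j,j'\in[n]$ and each pair of signs $s,s'$, include the example with $u=\sqrt n\,(se'_j+s'e''_{j'})$ exactly $T_0+ss'Z_{jj'}/\tau$ times. Each element of $\Omega$ contributes $4n^2T_0$ examples to each block. Given the pattern, $u$ is symmetric about zero and $(u',u'')$ has second moment $\Sigma$. Steps 3--5 use no other property of these vectors, so they apply (increasing $\gamma$ if necessary) with
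\[
\kappa=2^{3-2L}\tau\sqrt\mu=\Theta\Big(\frac{\sqrt g}{q\sqrt{n\log d}}\Big).
\]
For $\varepsilon\le1/d$, the condition $\varepsilon\le\kappa/20$ allows $q=\Omega(\min\{1/(\varepsilon\log d),n^{L-1}\})$. The state after task 1 must therefore carry $\widetilde\Omega(\min\{d^{L+1}/\varepsilon,d^{2L}\})$ bits. Each stored example, with its weight, can be encoded in $\mathrm{polylog}(d)$ bits. The bound on the number of examples follows.
\end{proof}

\section{Extended Discussion and Limitations}
\label{app:discussion}

\paragraph{Relation to the guarantees of \tessal.}
The variance bound in Theorem 2(b) of~\cite{tessal} is additive, at the scale $\norm{G(\theta)}_F^2\,\E\norm{P(x)}^2$, and is consistent with our results. The relative-error statement in its Theorem 2(c) does not hold as printed. Take one example with generic anchors and a generic tensor $u\perp P(x)$. For a sketch $S$ of width $m<D$, the matrix $S^\top S$ is not a multiple of the identity, so the generic $P(x)$ is not one of its eigenvectors. Then $\ip{Su}{SP(x)}\ne0$, although $\ip u{P(x)}=0$. Our proofs do not use that statement.

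\paragraph{Scope of the lower bounds.}
The hard streams depend on the gates, and their class sizes differ by polynomial factors. Their optimal average loss is inverse-polynomially small, so the lower bounds do not apply when a constant additive error is acceptable. They say nothing about accuracy on particular benchmarks, and we report no experiments. The hidden constants depend on $L$. Assumption~\ref{ass:gates} covers hard gates of any width $\Theta(d)$. It does not cover smooth gates of total width above $d/2$, which are the default in the experiments of~\cite{tessal}. The upper bounds do cover them.

\paragraph{Scope of the upper bounds.}
\method stores exemplars, and its state depends on the order of the stream. We count persistent state only. The solvers are global minimizations, as joint training is, and we make no claim about their running time or working space.

\paragraph{Open cases.}
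For a single head at $L=2$, our bounds place the memory between $\Psi(\sqrt\varepsilon)$ and $\Psi(\varepsilon)$. For outputs that are not span predictors, they place it between $d^L$ and $\Psi(\sqrt\varepsilon)$. Both ranges are up to logarithmic factors.

\end{document}
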